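# Short Proofs of Causal Identifiability for Zero-Inflated Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated generalized hypergeometric directed acyclic graphs (ZiG-DAGs) are causal models for counts with many zeros. Choi and Ni (2023) state that linear and nonlinear ZiG-DAGs are identifiable whenever no variable is binary. We show that both statements are false as printed, and give short proofs of corrected versions. The linear theorem holds for all families and links unless an edge joins two three-valued variables. Its proof consists of one cross ratio and the Cauchy–Schwarz inequality. The nonlinear theorem holds for all families with unbounded support, and for known bounded families with at least four values. Its proof sums out the descendants of one node. Explicit examples show that none of these restrictions can be dropped.

**Keywords:** Bayesian network; Causal identifiability; Directed acyclic graph; Log-convexity; Zero-inflated count data.

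## 1. Introduction

Conditional independence determines a causal graph at best up to Markov equivalence. Orienting the remaining edges from observational data requires a model for each variable given its parents. For counts, Park and Raskutti (2015) obtained identifiability from Poisson conditionals, and Park and Park (2019) from generalized hypergeometric conditionals. Neither model allows excess zeros. Song et al. (2026) recently gave a short argument for unspecified exponential families, based on second differences of the log probability. It requires a nonlinear canonical parameter and does not allow parent-dependent zero inflation.

For zero-inflated data, Yu et al. (2020) studied hurdle Gaussian networks and Choi et al. (2020) studied zero-inflated Poisson networks. Choi and Ni (2023) extended the latter to ZiG-DAGs. Their main results, Theorems 6 and 7, assert identifiability of linear and nonlinear ZiG-DAGs with nonbinary variables, and are reported under that hypothesis in the survey of Ni (2026). The published proofs, the only ones we know, use an induction on ratios of derivatives of generating functions, followed by case analyses of identities between hypergeometric functions.

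We replace that analysis with one observation: a positive mixture of distinct geometric sequences is never geometric. Testing this takes three positive counts, and hence four values, whereas a nonbinary variable may have only three. With three values both published theorems fail, so **they cannot be proved in their literal generality**. We prove the linear theorem whenever no edge joins two three-valued variables. We prove the nonlinear theorem for unbounded supports and for known bounded families with at least four values. In particular, the published conclusions hold for the Poisson, hyper-Poisson and negative binomial models, with unknown dispersion and arbitrary links.

Several ingredients are borrowed. Deleting common sinks is standard (Peters et al., 2014), and Choi and Ni (2023) already examine the last child of a sink. Comparing two conditionals of one joint law goes back at least to Arnold and Strauss (1991); see Bodik and Chavez-Demoulin (2025) for related causal results. Our mixture identity is a relative of the overdispersion argument of Park and Raskutti (2015). No result of these papers is assumed.

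Section 2 defines the models. Section 3 states the theorems, Section 4 gives the counterexamples, and Section 5 concludes. The appendices contain the proofs.

## 2. Bayesian Networks for Zero-Inflated Count Data

### 2.1 Notation and Background

A Bayesian network $\mathcal B=(\mathcal G,p)$ consists of a DAG $\mathcal G$ on $\{1,\dots,d\}$ and a distribution

$$p(x_1,\dots,x_d)=\prod_{j=1}^d p_j(x_j\mid \boldsymbol x_{pa(j)}),\tag{1}$$

where $pa(j)$ is the parent set of $j$. A *sink* is a node without children. Stars mark the objects of a second network $\mathcal B^*=(\mathcal G^*,p^*)$. A sequence is *geometric* if it has the form $y\mapsto vt^y$ with $v,t>0$.

### 2.2 Zero-Inflated Generalized Hypergeometric DAGs

Node $j$ has real parameters $\boldsymbol a_j=(a_{j1},\dots,a_{jr_j})$ and $\boldsymbol b_j=(b_{j1},\dots,b_{js_j})$. With $(a)_x=a(a+1)\cdots(a+x-1)$, its *weights* and their generating function are

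$$c_j(x)=\left|\frac{(a_{j1})_x\cdots(a_{jr_j})_x}{(b_{j1})_x\cdots(b_{js_j})_x\,x!}\right|,\qquad F_j(\lambda)=\sum_{x=0}^{n_j}c_j(x)\lambda^x .$$

Here $n_j=\infty$ unless the series terminates, in which case $-n_j$ is an entry of $\boldsymbol a_j$. The generalized hypergeometric distribution gives mass $c_j(x)\lambda^x/F_j(\lambda)$ to each integer $0\le x\le n_j$. We write $\lambda>0$ for the absolute value of the power parameter. Its sign is fixed by $\boldsymbol a_j$ and $\boldsymbol b_j$, and is negative for the binomial.

Adding an extra zero with probability $\pi_j\in(0,1)$ gives

$$p_j(x\mid \boldsymbol x_{pa(j)})=\begin{cases}K_jw_j,&x=0,\\ K_jc_j(x)\lambda_j^x,&x\ge1,\end{cases}\qquad w_j=1+\frac{\pi_j}{1-\pi_j}F_j(\lambda_j),\tag{2}$$

where $K_j=(1-\pi_j)/F_j(\lambda_j)$. A *ZiG-DAG* is a network with conditionals (2) in which

$$\operatorname{logit}\pi_j=\mu_j+\sum_{k\in pa(j)}f_{jk}(x_k),\qquad h_j(\lambda_j)=\nu_j+\sum_{k\in pa(j)}g_{jk}(x_k)\tag{3}$$

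for strictly monotone links $h_j$. We call the links $\pm\log$ *logarithmic*.

**Definition 1 (Linear ZiG-DAGs)** *A ZiG-DAG is linear if $f_{jk}(x)=\alpha_{jk}x$ and $g_{jk}(x)=\beta_{jk}x$ on every edge.*

**Definition 2 (Nonlinear ZiG-DAGs)** *A ZiG-DAG is nonlinear if no $f_{jk}$ or $g_{jk}$ is affine on the support of $X_k$. These functions are centered to have mean zero.*

## 3. Identifiability Theory

The following is assumed of every network below.

**Condition 3** *(i) The observed distribution satisfies (1). (ii) No variable is binary: $n_j\ge2$ for all $j$. (iii) No edge is void: $f_{jk}$ and $g_{jk}$ are not both constant.*

Part (i) is what the absence of confounding and selection bias provides. Part (iii) is implicit in Choi and Ni (2023), who treat an edge with zero coefficients as absent. Faithfulness is not assumed.

Suppressing the parents, (2) gives

$$\frac{p_j(2)}{p_j(1)}=\frac{c_j(2)}{c_j(1)}\lambda_j,\qquad \frac{p_j(0)}{p_j(1)}=\frac{w_j}{c_j(1)\lambda_j}.\tag{4}$$

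Given the weights, $p_j$ therefore determines $\lambda_j$, $w_j$ and $\pi_j$. So changing one parent value $x_k$ changes $p_j$ exactly when it changes $(f_{jk}(x_k),g_{jk}(x_k))$. In particular, $p_j$ depends on each parent, whatever the values of the others.

We begin with a reduction that serves both theorems.

**Proposition 4** *Let $\mathcal B$ and $\mathcal B^*$ be ZiG-DAGs with $p=p^*$. A common sink has the same parents and conditional distribution in both. If $\mathcal G\ne\mathcal G^*$, repeatedly deleting common sinks leaves two nonempty ZiG-DAGs with the same distribution and no common sink.*

Once the graph is known, the parameters can be recovered node by node.

**Corollary 5** *Let $\mathcal B$ and $\mathcal B^*$ be both linear or both nonlinear, with the same distribution, graph, orders $(r_j,s_j)$ and links. Suppose that $\boldsymbol a_j$ and $\boldsymbol b_j$ share no entry and that $n_j>r_j+s_j$ for every $j$. Then all parameters agree, up to the order of the entries of $\boldsymbol a_j$ and $\boldsymbol b_j$.*

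A shared entry would cancel and lower the orders, a degeneration that Choi and Ni also exclude. The inequality is automatic for unbounded supports and for binomials.

The next two theorems are numbered to match those they correct. Except where stated, the two networks may have different families, orders and links. Corollary 5 supplies the parameter statement for each.

**Theorem 6** *Let $\mathcal B$ and $\mathcal B^*$ be linear ZiG-DAGs with $p=p^*$. If no edge of $\mathcal G$ joins two three-valued variables, then $\mathcal G=\mathcal G^*$. If the links are logarithmic, such edges $j\to k$ may also be present, provided that none satisfies*

$$e^{\alpha_{kj}}=\frac{F_k\big(h_k^{-1}(\nu_k+\beta_{kj})\big)}{F_k\big(h_k^{-1}(\nu_k+2\beta_{kj})\big)}.\tag{5}$$

With logarithmic links, the published claim about the graph thus fails only on a null set of coefficients.

**Theorem 7** *Let $\mathcal B$ and $\mathcal B^*$ be ZiG-DAGs with $p=p^*$. Suppose that each node has either $n_j=\infty$, or $n_j\ge3$ and $c_j=c_j^*$. If either network is nonlinear, then $\mathcal G=\mathcal G^*$. More generally, it suffices that one of the networks satisfies one of the following:*

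*(a) no $g_{jk}$ is constant;*

*(b) no pair $(f_{jk},g_{jk})$ is constant on the positive values of $X_k$.*

For binomial nodes $c_j=c_j^*$ is automatic, because the support determines the weights. Condition (b) is the analogue of the assumption by which Yu et al. (2020) exclude dependence through the zero indicator alone.

Both proofs take a sink $j$ of $\mathcal G^*$. By (2), $p/c_j^*(x_j)$ is geometric in $x_j\ge1$. In the linear case this forces $w_k$ to be geometric for a child $k$ of $j$ in $\mathcal G$, although $w_k$ is a mixture of distinct geometric sequences. In the nonlinear case the mixture comes from summing over the descendants of $j$.

## 4. Counterexamples

If a symmetric distribution $p(x,y)=p(y,x)$ is a ZiG-DAG on $1\to2$, then it is also one on $2\to1$. We construct such distributions using (2), in which every $w>1$ corresponds to some $\pi\in(0,1)$.

### 4.1 Linear ZiG-DAG

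The zero-inflated binomial with two trials has masses proportional to $(w,2\lambda,\lambda^2)$, where $w=1+(1+\lambda)^2\pi/(1-\pi)$. Consider

$$\big(p(x,y)\big)_{x,y=0}^2=\frac1{765}\begin{pmatrix}485&80&20\\80&32&16\\20&16&16\end{pmatrix}.$$

The rows are proportional to $(97/16,\,1,\,1/4)$, $(5,2,1)$ and $(5,4,4)$. These are zero-inflated binomials with

$$\lambda=2^{x-1},\qquad \frac{\pi}{1-\pi}=(4/9)^{x-1}.$$

The row sums $(585,128,52)$ are also of this form, with $\lambda=13/16$ and $w=7605/1024$. Hence $p$ is a linear ZiG-DAG in both directions, with nonbinary variables, a single family, a logarithmic link and nonzero coefficients.

This refutes Theorem 6 of Choi and Ni (2023) as printed. Their Appendix C infers from its ratio equations that a quantity $r$ equals $1$. Here $r=2$.

### 4.2 Nonlinear ZiG-DAG

Fix $2\le n<\infty$ and let $p(x,y)\propto\binom nx\binom nyM(x,y)$, where

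$$M(0,0)=2,\qquad M(x,0)=M(0,x)=2^x,\qquad M(x,y)=1\qquad(x,y\ge1).$$

Row $x$ is a zero-inflated binomial, with $(\lambda,w)=(2,2)$ for $x=0$ and $(1,2^x)$ otherwise. At $x=0,1,2$, the values of $\lambda$ are $2,1,1$ and the odds of an extra zero are $3^{-n},\,2^{-n},\,3\cdot2^{-n}$. So neither $g$ nor $f$ is affine.

For $n=2$ the marginal is proportional to $(10,10,7)$, a zero-inflated binomial with $\lambda=7/5$ and $w=14/5$. This refutes their Theorem 7, even for a known family.

For larger $n$ the example remains valid when the family is unknown, because every positive distribution on $\{0,\dots,n\}$ has the form (2). To see this, remove a little mass from zero. It then suffices to write an arbitrary positive vector indexed by $x=0,\dots,n-1$ as $(n-x)\prod_i(a_i+x)/\prod_i(b_i+x)$. This is possible because the vectors $(\log(a+x))_{x=0}^{n-1}$, $a>0$, generate $\mathbb R^n$ as a group. Indeed, sums of $n$ of them cover an open set, since the Jacobian at distinct $a_i$ is a nonsingular Cauchy matrix.

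Finally, some condition such as (a) or (b) is needed even for unbounded supports. Let $p(x,y)\propto M/(x!\,y!)$, where $M=6$, $2$ or $1$ according as two, one or none of $x,y$ vanish. The rows and the marginal are zero-inflated Poisson with $\lambda=1$. Row $0$ has $w=3$, the other rows have $w=2$, and the marginal has $w=(2e+4)/(e+1)$. The edge is reversible and is not void.

### 4.3 Parameters

Take one node with $\boldsymbol a=(-2,a)$, $a>0$, and no $\boldsymbol b$, so that $n=r+s=2$. Its masses are proportional to $(w,\,2a\lambda,\,a(a+1)\lambda^2)$. Both $(a,\lambda,w)=(1,1,2)$ and $(3,1/2,3)$ give the uniform distribution. So the inequality in Corollary 5 cannot be omitted.

## 5. Discussion

Identifiability of ZiG-DAGs comes from the strict log-convexity of mixtures on the positive counts. For linear models, and for nonlinear models with known weights, our graph arguments apply to any positive weights. The hypergeometric form matters only for nonlinear models with unknown weights. There we use the tail of the distribution, and Section 4.2 shows that the conclusion fails without an infinite tail.

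We have not classified the nonidentifiable nonlinear models on bounded supports. Appendix C does give a necessary condition, valid for all nonbinary supports: some edge $j\to k$ must have both $\lambda_k$ and $w_k$ geometric in $x_j\ge1$.

## Appendix A. Proof of Proposition 4

**Proof** At a common sink $j$, both $p_j$ and $p_j^*$ equal the conditional distribution of $X_j$ given all other variables. The parents are exactly the variables on which this conditional depends, so they agree. Summing over $x_j$ deletes $j$ from both networks and leaves the other factors unchanged. If every node is eventually deleted, all parent sets agree and $\mathcal G=\mathcal G^*$. ∎

## Appendix B. Proof of Corollary 5

**Proof** By Proposition 4, $p_j=p_j^*$ for all $j$. Fix the parent values. Let $A(x)=\prod_i(a_{ji}+x)$ and $B(x)=\prod_i(b_{ji}+x)$, and let $\theta=\pm\lambda_j$ be the signed power parameter. Then

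$$(x+1)\frac{p_j(x+1)}{p_j(x)}=\theta\,\frac{A(x)}{B(x)}\qquad(1\le x<n_j),$$

and $A(n_j)=A^*(n_j)=0$ if $n_j$ is finite. The polynomial $\theta AB^*-\theta^*A^*B$ thus has at least $n_j$ roots and degree at most $r_j+s_j$, so it vanishes. Leading coefficients give $\theta=\theta^*$. Since $A$ and $B$ are coprime, $A=A^*$ and $B=B^*$. Now (4) gives $\pi_j=\pi_j^*$, so the predictors (3) agree. Varying one parent at a time identifies the slopes or centered functions, and then the intercepts. ∎

## Appendix C. Proof of Theorem 6

We use the Cauchy–Schwarz inequality in the following form.

**Lemma 8** *A convergent sum $m(y)=\sum_iv_it_i^y$ with $v_i,t_i>0$ is log-convex in $y$. If it is geometric on $y=1,2,3$, then all $t_i$ are equal.*

**Proof** We have $m(y)m(y+2)-m(y+1)^2=\sum_{i<l}v_iv_l(t_it_l)^y(t_i-t_l)^2$. ∎

**Proof of Theorem 6** Suppose $\mathcal G\ne\mathcal G^*$. By Proposition 4 we may assume there is no common sink. Let $j$ be a sink of $\mathcal G^*$, and let $k$ be its last child in a topological order of $\mathcal G$. Write $x=x_k$ and $y=x_j$, and fix all other coordinates.

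The only factor of $\mathcal B$ involving both $x$ and $y$ is $p_k$, because a common child of $j$ and $k$ would come after $k$. The only factor of $\mathcal B^*$ involving $y$ is $p_j^*$. All other factors cancel from the cross ratio $p(x,y)p(1,1)/\{p(x,1)p(1,y)\}$, so

$$\frac{p_k(x\mid y)\,p_k(1\mid1)}{p_k(1\mid y)\,p_k(x\mid1)}=\frac{p_j^*(y\mid x)\,p_j^*(1\mid1)}{p_j^*(1\mid x)\,p_j^*(y\mid1)}.\tag{6}$$

For $y\ge1$ the right side equals $\{\lambda_j^*(x)/\lambda_j^*(1)\}^{y-1}$. Taking $x=2$ and then $x=0$, we see from (4) that **$\lambda_k(y)$ and $w_k(y)$ are geometric on $y\ge1$**. Linearity has not yet been used.

Since $p_k$ depends on $y$, the ratio (6) is not identically $1$, so $k\to j$ is an edge of $\mathcal G^*$. By the symmetry of (6), $\lambda_j^*(x)$ and $w_j^*(x)$ are likewise geometric on $x\ge1$.

Suppose that one of the two variables has at least four values. By this symmetry we may take it to be $X_j$. Write $\lambda_k(y)=\ell\rho^y$ for $y\ge1$. By linearity $\pi_k/(1-\pi_k)=Ce^{\alpha_{kj}y}$ with $C>0$, so

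$$w_k(y)=1^y+C\sum_{i=0}^{n_k}c_k(i)\,\ell^i\,\big(e^{\alpha_{kj}}\rho^i\big)^y .$$

This is geometric on $y=1,2,3$, so Lemma 8 gives $1=e^{\alpha_{kj}}=e^{\alpha_{kj}}\rho$. Hence $\alpha_{kj}=0$ and $\lambda_k(1)=\lambda_k(2)$, which means $\beta_{kj}=0$. The edge is void, a contradiction. This proves the first assertion.

For the second, it remains to treat $n_j=n_k=2$. A logarithmic link gives $\lambda_j^*(0)\lambda_j^*(2)=\lambda_j^*(1)^2$. Multiplying (6) at $(x,y)=(0,2)$ and $(2,2)$ then gives $w_k(2)=w_k(1)$. With the other coordinates fixed at zero, this is (5), which was excluded. ∎

## Appendix D. Proof of Theorem 7

**Proof** A nonlinear network satisfies (a). The hypothesis on supports is symmetric, so we may assume that $\mathcal B^*$ satisfies (a) or that $\mathcal B$ satisfies (b). Suppose $\mathcal G\ne\mathcal G^*$. By Proposition 4 we may assume that a sink $j$ of $\mathcal G^*$ has a child in $\mathcal G$.

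Descendants will always refer to $\mathcal G$. Condition on fixed values of the nondescendants of $j$. Let $Z$ be the vector of descendants, and let $P_y$ be its law given $X_j=y$. For each descendant $k$, the factor $p_k$ is the conditional law under $P_y$ of $X_k$ given the earlier descendants in a topological order.

For $y\ge1$, computing the probability of $(y,z)$ in both networks gives

$$K_jc_j(y)\lambda_j^y\,P_y(z)=\Pr(Z=z)\,K_j^*(z)\,c_j^*(y)\lambda_j^*(z)^y .$$

Put $m(y)=\lambda_j^yc_j(y)/c_j^*(y)$ and $t(z)=\lambda_j^*(z)$. Then, for a positive function $v$,

$$m(y)P_y(z)=v(z)t(z)^y,\qquad\text{and so}\qquad m(y)=\sum_zv(z)t(z)^y.\tag{7}$$

It suffices to show that $t$ is constant, for the following reasons.

- If $\mathcal B$ satisfies (b), a constant $t$ makes $P_y$ the same for all $y\ge1$. The same then holds for $p_k$ at a child $k$ of $j$, contradicting (b).
- If $\mathcal B^*$ satisfies (a), a constant $t$ means that no descendant lies in $pa^*(j)$. Then $X_j$ and $Z$ are conditionally independent, so $P_y$ is the same for all $y\ge0$. Every edge out of $j$ is void, a contradiction.

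If $c_j=c_j^*$ and $n_j\ge3$, then $m$ is geometric and Lemma 8 shows that $t$ is constant. This completes the proof for known weights.

Now let $n_j=\infty$, with arbitrary hypergeometric weights. Successive ratios of such weights are rational functions. Hence $m(y+1)/m(y)$ is rational, and both $\log m(y)$ and $\log c_k(y)$, for any unbounded node $k$, are $O(y\log y)$.

*Step 1: $t$ attains a maximum.* We find $z_0$ with $\limsup_{y\to\infty}P_y(z_0)>0$. This suffices, because by (7) the bound $P_y(z)\le1$ then forces $t(z)\le t(z_0)$.

Choose the coordinates of $z_0$ in topological order. Let $E$ be the event that the descendants before $k$ take their chosen values, and assume $\limsup P_y(E)>0$. If $X_k$ is bounded, one of its finitely many values preserves this property. If it is unbounded, consider for $x\ge1$

$$M_x(y):=m(y)P_y(E,X_k=x)=M_1(y)\,\frac{c_k(x)}{c_k(1)}\,\lambda_k(y)^{x-1}.$$

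Each $M_x$ is a subsum of (7), so it is log-convex on $y\ge1$. Taking second differences of logarithms and letting $x\to\infty$ shows that $\lambda_k$ is log-convex. If $\lambda_k$ ever increased, it would therefore grow at least exponentially. Since $M_1$ is bounded below by a geometric sequence, for some $\varepsilon>0$ we would have

$$\log m(y)\ge\log M_y(y)\ge\varepsilon y^2-O(y\log y),$$

which is impossible. So $\lambda_k(y)\le\lambda_k(1)$, and $P_y(X_k=0\mid E)\ge1/F_k(\lambda_k(1))$. The value $0$ preserves the property.

*Step 2: $t$ equals its maximum everywhere.* Rescale $t$ and $m$ in (7) so that $\max t=1$. Then $m(y)$ decreases to a positive limit, so the rational function $Q(y)=1-m(y+1)/m(y)$ vanishes at infinity. By partial fractions, $Q$ is a linear combination of terms

$$\frac{i!}{(y-b)^{i+1}}=\int_0^1u^{y-b-1}(-\log u)^i\,du\qquad(y>b).$$

Thus $Q(y)=\int_0^1u^y\phi(u)\,du$ for some $\phi$, with absolute convergence for all $y$ from some integer $y_0\ge1$ on. The identity $m(y)-m(y+1)=m(y)Q(y)$ becomes

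$$\sum_zv(z)\{1-t(z)\}\,t(z)^y=\sum_zv(z)\int_0^1\{t(z)u\}^y\phi(u)\,du .$$

At $y=y_0+l$, each side is the $l$th moment of a finite signed measure on $[0,1]$. By the Weierstrass approximation theorem the two measures coincide. The right one has no atoms, while the left one has an atom at every value $t(z)<1$. Hence $t\equiv1$. ∎
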